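# Sharp Asymptotics for Adaptive Allocation in Sample-mean Ordinal Optimization of Heavy-tailed Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to divide $n$ replications among $d$ independent heavy-tailed systems when the system with the smallest sample mean is selected. Blanchet, Liu and Zwart (2008) found sharp asymptotics for the probability of false selection under static allocations. For regularly varying tails with indices above one, we find the minimum of this probability, up to a factor $1+o(1)$, over all adaptive policies with a prescribed, growing warm-up sample. We do so for every fixed number $s\ge2$ of stages and for fully sequential sampling. The static formula is the case in which the warm-up uses the whole budget. For comparable tails of index $\alpha$ and a warm-up of size $o(n)$, two stages beat the best static allocation by an asymptotic factor of at least $d^\alpha$. For general indices and a warm-up of size $n^{o(1)}$, the optimal decay exponent is $\min\{\alpha_{\max}-1,\ \alpha_{\min}-\alpha_{\min}^{1-s}\}$, against $\alpha_{\min}-1$ for static allocations. The fully sequential optimum is attained without knowledge of the distributions if the tail ratios converge and the warm-ups are equal and grow faster than $\log n$.

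## 1 INTRODUCTION

Consider a fixed number $d\ge2$ of simulated systems. Replication $j$ of system $i$ returns a score $X_{i,j}$. All scores are independent, and those of system $i$ have a common law with finite mean $\mu_i$. One system has a smaller mean than all the others, and we wish to find it.

A budget of exactly $n$ replications is spent, after which the system with the smallest sample mean is selected. We ask how small the probability of false selection (PFS) can be made when the scores are heavy-tailed and the allocation may react to the scores already seen.

For static allocations the problem is well understood. Chen et al. (2000) treat Gaussian scores, and Glynn and Juneja (2004) optimize the exponential decay rate of the PFS for light tails. For heavy tails, Broadie, Han and Zeevi (2007) obtain logarithmic asymptotics. Blanchet, Liu and Zwart (2008), abbreviated BLZ below, obtain sharp asymptotics for regularly varying tails and conclude that the heaviest tails should receive most of the budget.

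Later work has taken two directions. Wu and Zhou (2018) and Li and Wan (2026) show, for light tails, that adaptive policies which track the optimal static allocation can lose exponential decay. For heavy tails, Yu et al. (2018) and Kagrecha, Nair and Jagannathan (2022) give power-law bounds for particular algorithms based on sample means. The latter authors also obtain stretched-exponential bounds by replacing sample means with robust estimators. We keep the selection rule of BLZ, and all our optimality statements refer to that rule. For it, we know of no earlier determination of the optimal adaptive PFS under heavy tails, even at the level of the exponent.

Adaptivity helps for a simple reason. Under a static allocation, one outlier comparable in size to a system's own sample size causes a false selection. An adaptive policy can dilute the outlier by sampling that system further. Suppose system $i$ must receive a warm-up of $n_i\to\infty$ replications, which leaves a reserve $r=n-\sum_i n_i$. Let $q_i$ be the probability that one replication of system $i$ is too extreme to be diluted even by the whole reserve. Our main result, Theorem 4, shows that the optimal fully sequential PFS is asymptotic to

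$$\sum_{i=1}^d n_iq_i+r\min_i q_i .$$

For $r=0$ this is the theorem of BLZ, which we obtain under a weaker tail condition. With a fixed number $s\ge2$ of stages and regularly varying tails of index above one, the same formula holds with $n_i$ replaced by the value of an explicit recursion.

The result reverses the static advice. Our optimal policies spend on a risky system what is needed to repair its outliers, and give the rest of the reserve to the system with the smallest $q_i$. When the tail indices differ and the warm-up is subpolynomial, this improves the decay exponent.

The main outside tool is a theorem of Foss, Palmowski and Zachary (2005) on stopped random walks. The dilution mechanism is the one behind heavy-tailed busy period asymptotics (Zwart 2001). Recursively chosen stage sizes also appear, for other problems, in Bartroff (2007) and Perchet et al. (2016).

Section 2 recalls the static result and defines adaptive policies. Section 3 develops estimates for a single random walk. Section 4 proves the main theorem and its corollaries. Section 5 treats unknown distributions.

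## 2 STATIC AND ADAPTIVE ALLOCATIONS

Label the systems so that $\mu_1<\mu_2\le\dots\le\mu_d$. Put $\Delta_1=\mu_2-\mu_1$ and $\Delta_i=\mu_i-\mu_1$ for $i\ge2$. Errors arise when system 1 scores too high or another system scores too low, so we set

$$Y_{1,j}=X_{1,j}-\mu_1,\qquad Y_{i,j}=\mu_i-X_{i,j}\quad(i\ge2),$$

and write $S_i(l)=\sum_{j\le l}Y_{i,j}$ and $\bar F_i(x)=P(Y_{i,1}>x)$. We use two tail conditions.

**(IRV)** Each $\bar F_i$ is positive and intermediate regularly varying: $\lim_{\varepsilon\downarrow0}\limsup_{x\to\infty}\bar F_i((1-\varepsilon)x)/\bar F_i(x)=1$.

**(RV)** Each $\bar F_i$ is regularly varying with index $-\alpha_i$, where $\alpha_i>1$.

Regular variation implies (IRV). Under (IRV), $\bar F_i(cx)$ and $\bar F_i(x)$ have the same order for each $c>0$, and $\bar F_i(x)\ge x^{-A}$ for some $A$ and all large $x$. Finite means give $x\bar F_i(x)\to0$. Under (RV), Theorem 1.5.3 of Bingham, Goldie and Teugels (1987) gives

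$$\sup_{y\ge x}y\bar F_i(y)\sim x\bar F_i(x).\tag{1}$$

Let $N_i$ be the final sample size of system $i$, and let $z_i=S_i(N_i)/N_i$. The sample mean of system 1 exceeds that of system $j$ by $z_1+z_j-\Delta_j$. However ties are broken, the following two facts hold.

**(F1)** If $z_i>\Delta_i+\varepsilon$ and $z_j\ge-\varepsilon$ for all $j\ne i$, the selection is false.

**(F2)** Let $2\delta<\Delta_1$. If the selection is false and $z_j\le\delta$ for all $j\ne i$, then $z_i\ge\Delta_i-\delta$.

In this notation, Theorem 1 of BLZ says that for regularly varying tails and deterministic $N_i=n_i\to\infty$,

$$PFS\sim\sum_{i=1}^d n_i\bar F_i(\Delta_in_i).\tag{2}$$

(The exponents on the gaps are those in their proof. Some are missing from their displayed statement.)

An *$s$-stage policy* decides at the start of each of $s$ stages, from the scores seen so far, how many replications each system receives in that stage. The total is $n$. We write $s=\infty$ when the number of stages is unrestricted. A policy has *warm-up* $(n_1,\dots,n_d)$ if its first stage gives system $i$ at least $n_i\ge1$ replications. Set

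$$r=n-\sum_{i=1}^d n_i,\qquad u_i=n_i+r,\qquad q_i=\bar F_i(\Delta_iu_i),\qquad q_*=\min_iq_i,$$

so that $n_i\le N_i\le u_i$. Let $V_s$ be the infimum of the PFS over $s$-stage policies with this warm-up. These policies may depend on the distributions. Randomization would not change $V_s$, so we take them to be deterministic.

An *$s$-stage stopping time* of a random walk is the last of integers $0\le\sigma^{(1)}\le\dots\le\sigma^{(s)}$, where $\sigma^{(1)}$ is constant and $\sigma^{(t+1)}$ is a function of the first $\sigma^{(t)}$ steps. Given the entire score sequences of the other systems, $N_i$ is a stopping time of $S_i$, and it has $s$ stages if the policy does.

## 3 BASIC RESULTS FOR STOPPED HEAVY-TAILED RANDOM WALKS

In this section we drop the subscript $i$. Thus $S$ is a mean-zero walk with steps $Y_l$ and tail $\bar F$, and $\Delta>0$ is fixed. Put $M(u)=\max_{l\le u}|S(l)|$. By the law of large numbers, $M(u)/u\to0$ almost surely and $E|S(u)|=o(u)$.

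The class $\mathcal S^*$ consists of the laws with $\bar F>0$ and $\int_0^x\bar F(x-y)\bar F(y)\,dy\sim2\bar F(x)\int_0^\infty\bar F(y)\,dy$. It contains every law with finite mean that satisfies (IRV), by dominated convergence on $[0,x/2]$; see Klüppelberg (1988). Theorem 2(ii) of Foss, Palmowski and Zachary (2005) states that, for a mean-zero law in $\mathcal S^*$ and fixed $\eta>0$,

$$P\Big(\max_{l\le\sigma}\,(S(l)-\eta l)>x\Big)\sim\sum_{l\ge1}P(\sigma\ge l)\bar F(x+\eta l)\tag{3}$$

as $x\to\infty$, uniformly over all stopping times $\sigma$.

**Lemma 1** *Assume (IRV), and let $\sigma$ be a stopping time with $1\le\sigma\le u$.*

*(a) For fixed $c>0$, as $u\to\infty$, uniformly in $\sigma$ and in $x\ge cu$,*
$$P\Big(\max_{l\le\sigma}S(l)\ge x\Big)\le(1+o(1))\,E\sigma\,\bar F(x).$$

*(b) For all $x,y\ge0$,*
$$P(S(\sigma)>x)\ge P(M(u)\le y)\,\bar F(x+2y)\,E[\sigma;M(u)\le y].$$

*Proof.* The event in (a) implies $\max_{l\le\sigma}(S(l)-\eta l)>(1-2\eta/c)x$. By (3), its probability is at most $(1+o(1))E\sigma\,\bar F((1-2\eta/c)x)$. Let $\eta\downarrow0$ and use (IRV).

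For (b), consider the events

$$E_l=\Big\{\sigma\ge l,\ M(l-1)\le y,\ Y_l>x+2y,\ \max_{j\le u}|S(l+j)-S(l)|\le y\Big\},\quad 1\le l\le u.$$

Each implies $S(\sigma)>x$. They are disjoint because $M(l)>y$ on $E_l$. By independence,

$$P(E_l)=P(\sigma\ge l,M(l-1)\le y)\,\bar F(x+2y)\,P(M(u)\le y).$$

Bound the first factor below by $P(\sigma\ge l,M(u)\le y)$ and sum over $l$. ■

Taking $\sigma=u$ and $y=\varepsilon u$, with $\varepsilon\to0$ slowly, recovers the classical estimate (see Nagaev 1979)

$$P(S(u)>x)\sim u\bar F(x)\quad\text{uniformly in }x\ge cu.\tag{4}$$

For the rest of this section assume (RV) and fix $2\le s<\infty$. Let the integers $m\le u$ both tend to infinity, and put $q=\bar F(\Delta u)$. Define, with minima over integers,

$$\kappa_1=u,\qquad\kappa_{t+1}=\min_{l\ge1}\,l\,[1+\kappa_t\bar F(\Delta l)],\qquad w=\min_{l\ge m}\,l\,[1+\kappa_{s-1}\bar F(\Delta l)].\tag{5}$$

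One may read $\kappa_t$ as the expected number of steps needed to repair a moderate outlier in $t$ stages. A stage of $l$ steps costs $l$, and it produces a new outlier with probability about $l\bar F(\Delta l)$.

For $t\ge2$ let $l_t$ be a minimizer in the definition of $\kappa_t$. Then

$$l_t\to\infty,\qquad l_t\le\kappa_t=o(\kappa_{t-1}),\qquad 0\le w-m=o(u).\tag{6}$$

Indeed, if $\kappa_{t-1}\to\infty$, the choice $l=\lceil\varepsilon\kappa_{t-1}\rceil$ shows that $\kappa_t=o(\kappa_{t-1})$. A bounded minimizer would contradict this, so $\kappa_t\ge l_t\to\infty$ and the induction continues. The choice $l=\max(m,\lceil\varepsilon u\rceil)$ gives the last claim.

**Lemma 2** *Fix $0<\eta<a\le\Delta$ and put $\lambda=(\Delta/(a-\eta))^\alpha$. Let $\rho\ge0$ be an integer with $m+\rho\le u$. Suppose that $m/u$ or $\rho/u$ is bounded away from zero. Then there is an $s$-stage stopping time $\sigma$ with first stage $m$ such that:*

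*(i) either $\sigma=m+\rho$, or else $\sigma\le m+\rho/2$, $S(\sigma)\le a\sigma$ and the last stage is empty;*

*(ii) $E\sigma\le(\lambda^{s-1}+o(1))\,m\,[1+\kappa_{s-1}\bar F(\Delta m)]$.*

*Proof.* If $m/u$ is bounded away from zero, take $\sigma=m$ when $S(m)\le am$ and $\sigma=m+\rho$ otherwise. Then $E\sigma\sim m$.

Suppose instead that $\rho/u$ is bounded away from zero. Call $x=S(l)-al$ the excess after $l$ steps, and stop as soon as a stage ends with $x\le0$. If $x>0$ and one stage remains, continue to time $m+\rho$. If $x>0$ and $t\ge2$ stages remain, let $b=\max(l_t,\lceil x/\eta\rceil)$. Take $b$ steps if $b\le\rho/(2s)$; otherwise continue to time $m+\rho$ and stop. Property (i) is immediate.

Put $C=4s/\eta$. We claim that with $t$ stages left and excess $x>0$, the expected number of further steps is at most

$$(\lambda^{t-1}+o(1))\kappa_t+Cx,\tag{7}$$

uniformly in $x$ and in the current time. For $t=1$ this holds because $\rho\le u$. Let $t\ge2$. If $b>\rho/(2s)$, then $l_t=o(\rho)$ forces $x/\eta\ge\rho/(4s)$ for large $u$, so at most $\rho\le Cx$ steps remain.

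Otherwise, since $x\le\eta b$, the next excess is at most an independent copy of $S(b)-(a-\eta)b$. By induction, the expected number of further steps is at most

$$b+(\lambda^{t-2}+o(1))\,\kappa_{t-1}P(S(b)>(a-\eta)b)+C\,E|S(b)|.$$

Here $b\ge l_t\to\infty$. The first and last terms therefore sum to $(1+o(1))b\le(1+o(1))l_t+Cx$. By (4) and (1), the probability is at most $(\lambda+o(1))\,l_t\bar F(\Delta l_t)$. This proves (7).

Finally, apply (7) with $t=s-1$ after the first stage:

$$E\sigma\le m+(\lambda^{s-2}+o(1))\kappa_{s-1}P(S(m)>am)+C\,E|S(m)|.$$

By (4), this gives (ii). ■

The next lemma is the matching lower bound.

**Lemma 3** *Suppose $m=o(u)$ and $a\to\Delta$. Uniformly over $s$-stage stopping times $\sigma\le u$ whose first stage is at least $m$,*
$$P(S(\sigma)>a\sigma)\ge(1-o(1))\,wq.$$

*Proof.* Let $Z(l)=S(l)-al$. Let $\varphi_t(x)$ be the infimum of $P(x+Z(\sigma)>0)$ over $t$-stage stopping times $0\le\sigma\le u$, and put $\varphi_0(x)=1\{x>0\}$. Each $\varphi_t$ is nondecreasing. If $\sigma\le u$ has $t+1$ stages and first stage $l$, then

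$$P(x+Z(\sigma)>0)\ge E\varphi_t(x+Z(l)).\tag{8}$$

For $t\ge1$, consider the statement

$$(\mathrm C_t)\qquad\varphi_t(h)\ge(1-o(1))\kappa_tq\quad\text{whenever }h\to\infty.$$

We first derive a consequence of $(\mathrm C_t)$. Let $l\to\infty$ with $l\le u$. Choose $\varepsilon\to0$ so slowly that $\varepsilon l\to\infty$ and $P(M(u)\le\varepsilon u)\to1$. For $y>(a+\varepsilon)u$ we have $\varphi_t(y)\ge P(M(u)\le\varepsilon u)$. Since $\kappa_tq\to0$, it follows that, uniformly in $y$,

$$\varphi_t(y)\ge(1-o(1))\big[\kappa_tq\,1\{y>\varepsilon l\}+1\{y>(a+\varepsilon)u\}\big].$$

By (4),

$$E\varphi_t(Z(l))\ge(1-o(1))\,l\,\big[\kappa_tq\bar F(\Delta l)+\bar F(\Delta(u+l))\big].$$

Along subsequences with $l=o(u)$, the right side is asymptotic to $q\,l\,[1+\kappa_t\bar F(\Delta l)]$. Along subsequences with $l/u$ bounded away from zero, it is at least a constant times $uq$. Both $\kappa_{t+1}$ and $w$ are $o(u)$, so in either case

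$$E\varphi_t(Z(l))\ge(1-o(1))\kappa_{t+1}q,\tag{9}$$

and $\kappa_{t+1}$ may be replaced by $w$ when $t=s-1$ and $l\ge m$. In view of (8), the lemma follows from $(\mathrm C_{s-1})$.

We prove $(\mathrm C_t)$ by induction. By (8) it suffices to bound $E\varphi_{t-1}(h+Z(l))$ for every sequence $0\le l\le u$. Passing to subsequences, we may assume that $l$ is bounded or tends to infinity.

If $l$ is bounded, the expectation is at least $(1-o(1))\varphi_{t-1}(h/2)$. This is $1-o(1)$ for $t=1$ and at least $(1-o(1))\kappa_{t-1}q$ for $t\ge2$. Both bounds suffice.

If $l\to\infty$ and $t\ge2$, use monotonicity and (9) with $t-1$ in place of $t$. If $l\to\infty$ and $t=1$, then (4) and (1) give $P(Z(l)>0)\sim l\bar F(\Delta l)\ge(1-o(1))uq$. ■

## 4 ANALYSIS OF THE OPTIMAL PROBABILITY OF FALSE SELECTION

We can now state the main result.

**Theorem 4** *Let $n\to\infty$ and $\min_in_i\to\infty$, with no restriction on the reserve $r\ge0$.*

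*(a) Under (IRV),*
$$V_\infty\sim\sum_{i=1}^d n_iq_i+rq_*.$$

*(b) Under (RV), for each fixed $2\le s<\infty$,*
$$V_s\sim\sum_{i=1}^d w_iq_i+rq_*,$$
*where $\kappa_{i,1}=u_i$ and*
$$\kappa_{i,t+1}=\min_{l\ge1}\,l\,[1+\kappa_{i,t}\bar F_i(\Delta_il)],\qquad w_i=\min_{l\ge n_i}\,l\,[1+\kappa_{i,s-1}\bar F_i(\Delta_il)].$$

When $r=0$ the only policy is the static one, and (a) reduces to (2).

*Proof.* It suffices to argue along subsequences, so we may assume that each $n_i/u_i$ converges.

*Upper bound in (a).* We analyze a class of policies that will also serve in Section 5. A *threshold policy* takes exactly the warm-up. From those scores it chooses a presumed best system $i^*$, a threshold $\theta$ and a default system $k$. System $i^*$ is *misplaced* if its sample mean is at least $\theta$. Any other system is misplaced if its sample mean is at most $\theta$.

Each further replication goes to the lowest-numbered misplaced system other than $k$, or to $k$ if there is none. Thus a system other than $k$ is never sampled again once it is not misplaced.

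Let $K$ be a nonrandom set of systems with $\max_{i\in K}q_i\sim q_*$, and define

$$\Omega=\big\{i^*=1,\ |\theta-(\mu_1+\mu_2)/2|\le\Delta_1/4,\ k\in K\big\}.$$

We show that every threshold policy satisfies

$$PFS\le(1+o(1))\Big(\sum_in_iq_i+rq_*\Big)+P(\Omega^c).\tag{10}$$

A policy that knows the distributions can make $\Omega$ certain, so (10) gives the upper bound in (a).

Fix $0<\delta<\Delta_1/4$. On $\Omega$, a system that is misplaced after $l$ replications has $S_i(l)>\delta l$. Let $\tau_i=\inf\{l\ge n_i:S_i(l)\le\delta l\}$. A walk with drift $-\delta$ falls by one unit in finite expected time $C_i$. Hence

$$E\tau_i\le n_i+C_i(1+E|S_i(n_i)|)\sim n_i.$$

Put $\sigma_i=u_i$ on $\Omega\cap\{k=i\}$ and $\sigma_i=\min(\tau_i,u_i)$ otherwise. Given the other systems, $\sigma_i$ is a stopping time of $S_i$. Moreover,

$$N_i\le\sigma_i\ \text{ on }\Omega,\qquad\sigma_i\le\tau_i+r\,1\{\Omega,k=i\}.\tag{11}$$

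Suppose that $\Omega$ holds and the selection is false, so that some system ends misplaced. We claim that for some $i$ the event

$$U_i=\Big\{\max_{l\le\sigma_i}S_i(l)\ge\delta u_i/(2d)\Big\}$$

occurs. If $r=0$, any misplaced system will do. If $r>0$, choose $i$ with $N_i-n_i\ge r/d$, so that $N_i\ge u_i/d$. If $i\ne k$, this system was misplaced after $N_i-1\ge N_i/2$ replications. If $i=k$, then $k$ was sampled after the warm-up, so no other system ends misplaced and $k$ itself must. The claim follows in each case.

Let $W_i$ be the event that $S_j(l)\le\delta l$ for all $j\ne i$ and all $l\ge n_j$. It is independent of system $i$, and $P(W_i)\to1$. If $W_i$ also holds, no other system is ever misplaced. Then system $i$ ends misplaced and receives the whole reserve, and (F2) gives $S_i(u_i)\ge(\Delta_i-\delta)u_i$. Therefore

$$PFS\le P(\Omega^c)+\sum_iP\Big(\max_{l\le\sigma_i}S_i(l)\ge(\Delta_i-\delta)u_i\Big)+\sum_iP(U_i\cap W_i^c).$$

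Apply Lemma 1(a) conditionally on the other systems, and use (11). The first sum is at most

$$(1+o(1))\sum_i\big(n_i+rP(\Omega,k=i)\big)\bar F_i((\Delta_i-\delta)u_i).$$

The $i$-th term of the second sum is at most a constant times

$$q_iE[\sigma_i;W_i^c]\le q_i\big(E\tau_i+r1\{i\in K\}\big)P(W_i^c)=o(n_iq_i+rq_*).$$

Letting $\delta\downarrow0$ proves (10).

*Upper bound in (b).* If $n_i/u_i\to0$, let $m_i$ be a minimizer in the definition of $w_i$. Then $m_i\le w_i=o(r)$ by (6). Otherwise let $m_i=n_i$. In both cases

$$m_i[1+\kappa_{i,s-1}\bar F_i(\Delta_im_i)]\sim w_i.$$

Put $r'=n-\sum_im_i$ and $u_i'=m_i+r'$. Then $r'=(1-o(1))r$, $u_i'\le u_i$ and $u_i'\sim u_i$.

Fix $0<\delta<\Delta_1/3$, and choose $k$ with $q_k=q_*$. For $i\ne k$, apply Lemma 2 twice with $m=m_i$, $u=u_i$ and $\eta=\delta/2$. Let $\sigma_i$ be the stopping time for $a=\Delta_i-2\delta$ and $\rho=r'$. Let $\tilde\sigma_i$ be the one for $a=\delta$ and $\rho=\lfloor r'/(2d)\rfloor$.

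The policy first takes $m_i$ replications of each system and forms $I=\{i:S_i(m_i)>\delta m_i\}$. It then acts as follows.

- If $I\subseteq\{k\}$, it repairs no system.
- If $I=\{i\}$ with $i\ne k$, it samples system $i$ according to $\sigma_i$.
- If $|I|\ge2$, it samples each $i\in I\setminus\{k\}$ according to $\tilde\sigma_i$, in parallel.

The remaining budget is known at the start of stage $s$ and is given to $k$ in that stage. Define

$$D_k=\{S_k(u_k')\ge(\Delta_k-\delta)u_k'\},\qquad H_k=\Big\{\max_{l\le u_k'}S_k(l)\ge\delta u_k'/2\Big\},$$

and, for $i\ne k$,

$$D_i=\{\sigma_i=u_i',\ S_i(u_i')\ge(\Delta_i-\delta)u_i'\},\qquad H_i=\{S_i(\tilde\sigma_i)>\delta\tilde\sigma_i\}.$$

Suppose the selection is false. If $I\subseteq\{k\}$, then (F2) gives $D_k$.

Next let $I=\{i\}$ with $i\ne k$. If $\sigma_i=u_i'$, no other system is sampled again, and (F2) gives $D_i$. Otherwise Lemma 2(i) gives $z_i\le\Delta_i-2\delta$ and $N_k\ge u_k'/2$. Then (F2) forces $z_k>\delta$, so $H_k$ occurs.

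Finally let $|I|\ge2$. Again $N_k\ge u_k'/2$. By (F2), $z_i>\delta$ for some $i$, which must lie in $I\cup\{k\}$, and then $H_i$ occurs.

In these cases $H_i$ arises only when $I$ contains a system other than $i$. That event is independent of $H_i$ and has probability $o(1)$. Hence

$$PFS\le\sum_iP(D_i)+o(1)\sum_iP(H_i).$$

By Lemmas 1(a) and 2(ii), there are constants $c_\delta$, with $c_\delta\to1$ as $\delta\downarrow0$, such that

$$P(D_k)\le(c_\delta+o(1))u_kq_k,\qquad P(D_i)\le(c_\delta+o(1))w_iq_i\quad(i\ne k).$$

Also $P(H_k)=O(u_kq_k)$. For $i\ne k$, the event $H_i$ forces $\tilde\sigma_i=m_i+\lfloor r'/(2d)\rfloor\ge u_i'/(2d)$, so the same lemmas give $P(H_i)=O(w_iq_i)$. Since $u_kq_k\le w_kq_k+rq_*$, letting $\delta\downarrow0$ completes the upper bound.

*Lower bound in (a).* Consider any policy and any $\varepsilon>0$. Define

$$G_i=\{|S_i(l)|\le\varepsilon\max(l,n_i)\text{ for all }l\ge1\},\qquad G=\bigcap_iG_i,$$

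$$B_i=\{z_i>\Delta_i+\varepsilon\}\cap\bigcap_{j\ne i}G_j.$$

On $G_j$ we have $|z_j|\le\varepsilon$. The events $B_i$ are therefore disjoint, and by (F1) each implies false selection.

Condition on the other systems and apply Lemma 1(b) to $N_i$, with $u=u_i$, $x=(\Delta_i+\varepsilon)u_i$ and $y=\varepsilon u_i$. Since $G_i$ implies $\max_{l\le u_i}|S_i(l)|\le y$, we obtain

$$P(B_i)\ge P(G)\,\bar F_i((\Delta_i+3\varepsilon)u_i)\,E[N_i;G].\tag{12}$$

This inequality holds for every warm-up and every $\varepsilon$.

Now let $\varepsilon\to0$ so slowly that $P(G)\to1$, as the strong law permits. With $\nu_i=E[N_i\mid G]$, we get $P(B_i)\ge(1-o(1))\nu_iq_i$ uniformly over policies. Since $\nu_i\ge n_i$ and $\sum_i\nu_i=n$,

$$\sum_i\nu_iq_i\ge\sum_in_iq_i+rq_*.$$

This proves (a).

*Lower bound in (b).* For an $s$-stage policy we also have $P(B_i)\ge(1-o(1))w_iq_i$. If $n_i/u_i\to0$, this follows from Lemma 3 with $a=\Delta_i+\varepsilon$, applied conditionally on the other systems. Otherwise $w_i\sim n_i\le\nu_i$ by (6). Thus

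$$PFS\ge(1-o(1))\sum_i\max(\nu_i,w_i)\,q_i\ge(1-o(1))\Big[\sum_iw_iq_i+\Big(n-\sum_iw_i\Big)q_*\Big].$$

By (6), $n-\sum_iw_i=r-o(n)$. The error $o(n)q_*$ is negligible because $nq_*\le\sum_iw_iq_i+rq_*$. ■

When the tails are comparable, two stages already achieve the fully sequential optimum.

**Corollary 5** *Suppose $\bar F_i(x)\sim c_iL(x)x^{-\alpha}$, with $\alpha>1$, $c_i>0$ and $L$ slowly varying. Put $\beta_i=c_i\Delta_i^{-\alpha}$. If $n_i\to\infty$ and $n_i=o(n)$ for all $i$, then for each $2\le s\le\infty$,*
$$V_s\sim\big(\min_i\beta_i\big)L(n)\,n^{1-\alpha}.$$

*Proof.* Here $r\sim u_i\sim n$, and $w_i=o(n)$ by (6). Apply Theorem 4. ■

Minimizing (2), as in Corollary 2 of BLZ, gives the static constant $(\sum_i\beta_i^{1/\alpha})^\alpha$. This is at least $d^\alpha$ times the adaptive constant.

When the indices differ, the exponent improves as well. Write $\alpha_{\min}$ and $\alpha_{\max}$ for the smallest and largest $\alpha_i$. By (2), the best static exponent is $\alpha_{\min}-1$.

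**Corollary 6** *Assume (RV), and let $n_i\to\infty$ with $n_i=n^{o(1)}$ for all $i$. Then $V_s=n^{-\gamma_s+o(1)}$, where*
$$\gamma_s=\min\{\alpha_{\max}-1,\ \alpha_{\min}-\alpha_{\min}^{1-s}\}\quad(2\le s<\infty),\qquad\gamma_\infty=\min\{\alpha_{\max}-1,\ \alpha_{\min}\}.$$

*Proof.* Suppose $\kappa_{i,t}=n^{b+o(1)}$ with $b>0$. Balancing the two terms of $l+\kappa_{i,t}\,l^{1-\alpha_i+o(1)}$ shows that $\kappa_{i,t+1}$ and its minimizer are both $n^{b/\alpha_i+o(1)}$. The constraint $l\ge n_i$ is therefore inactive, and $w_i=\kappa_{i,s}=n^{\alpha_i^{1-s}+o(1)}$.

Now use Theorem 4, together with $q_i=n^{-\alpha_i+o(1)}$ and the fact that $\alpha-\alpha^{1-s}$ increases with $\alpha>1$. ■

For two systems with indices 2 and 4, the exponents with one, two and three stages are $1$, $3/2$ and $7/4$. The fully sequential exponent is $2$.

Removing the growing warm-up cannot improve on $\gamma_\infty$.

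**Corollary 7** *Under (IRV) there is $c>0$ such that, for all large $n$, every policy that samples each system at least once satisfies*
$$PFS\ge c\,\Big(\max_i\bar F_i(n)+n\min_i\bar F_i(n)\Big).$$

*Proof.* Take $n_i=1$ in (12). By the strong law we can fix $\varepsilon$ so large that $P(G)\ge1/2$, and $G$ does not depend on $n$. Then for some $c'>0$,

$$PFS\ge c'\sum_i\bar F_i(n)\,E[N_i;G].\tag{13}$$

Each expectation is at least $1/2$, and their sum is at least $n/2$. ■

## 5 IMPLEMENTATION WITH UNKNOWN DISTRIBUTIONS

A threshold policy needs only $i^*$, $\theta$ and $k$. We now estimate them from a warm-up of $m$ replications per system, where $dm\le n$ and $m/\log n\to\infty$. We use truncated means, a standard device for heavy tails (Bubeck, Cesa-Bianchi and Lugosi 2013). They guide the allocation only, and the final selection still uses ordinary sample means.

Put $T=\log(m/\log n)$. Let $\hat\mu_i$ be the average of the warm-up scores of system $i$ after clipping them to $[-T,T]$. Let $i^*$ minimize $\hat\mu_i$, and set

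$$\hat\Delta_i=\hat\mu_i-\hat\mu_{i^*}\quad(i\ne i^*),\qquad\hat\Delta_{i^*}=\min_{i\ne i^*}\hat\Delta_i,\qquad\theta=\hat\mu_{i^*}+\hat\Delta_{i^*}/2.$$

For $i=i^*$, let $\hat p_i$ be the fraction of unclipped warm-up scores above $\hat\mu_i+T\hat\Delta_i$. For $i\ne i^*$, let it be the fraction below $\hat\mu_i-T\hat\Delta_i$. The default system $k$ minimizes $\hat p_i$.

**Theorem 8** *Assume (IRV), and suppose that $\bar F_i(\Delta_ix)/\bar F_j(\Delta_jx)$ has a limit in $[0,\infty]$ as $x\to\infty$, for all $i,j$. Let $n_1=\dots=n_d=m$ with $m/\log n\to\infty$. Then the threshold policy just described satisfies $PFS\sim V_\infty$.*

*Proof.* Let $K$ consist of those $i$ for which the limit is at most 1 for every $j$. This set is nonempty, since some index minimizes $\bar F_i(\Delta_ix)$ along a sequence $x\to\infty$. All the $u_i$ are equal, so $\max_{i\in K}q_i\sim q_*$. For $j\notin K$ and $i\in K$, the limit of $\bar F_j(\Delta_jx)/\bar F_i(\Delta_ix)$ exceeds 1.

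Since $q_*\ge n^{-A}$ for some $A$, by (10) it suffices to show that $P(\Omega^c)$ decays faster than every power of $n$.

Fix a small $\varepsilon>0$. The clipping bias tends to zero and $m=e^T\log n$. For large $n$, Hoeffding's inequality therefore gives

$$P(|\hat\mu_i-\mu_i|>\varepsilon)\le2\exp\big(-\varepsilon^2e^T\log n/(8T^2)\big).$$

Outside these events, $i^*=1$, the threshold $\theta$ is within $\varepsilon$ of $(\mu_1+\mu_2)/2$, and $|\hat\Delta_i-\Delta_i|\le2\varepsilon$. Hence $\hat p_i$ lies between the empirical frequencies of the two events $\{Y_{i,j}>(\Delta_i\pm3\varepsilon)T\}$.

These two events have probability at least $T^{-A'}$ for some $A'$. By the Chernoff bound, each frequency is within a factor $1\pm\varepsilon$ of its mean, except with probability at most $2\exp(-\varepsilon^2e^TT^{-A'}\log n/3)$. Since $T\to\infty$, all the exceptional probabilities decay faster than every power of $n$.

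Outside the exceptional events, (IRV) makes every ratio $\hat p_i/\bar F_i(\Delta_iT)$ as close to 1 as we wish, for small $\varepsilon$ and large $n$. This forces $k\in K$, so $\Omega$ holds. ■

The resulting PFS has order $m\max_i\bar F_i(n)+n\min_i\bar F_i(n)$, where $m/\log n$ may diverge arbitrarily slowly. Compared with Corollary 7, the first term has gained a factor slightly larger than $\log n$. The next result shows that this factor is unavoidable when the distributions are unknown. Its change of measure follows Glynn and Juneja (2015) and Ashutosh et al. (2021).

Fix $\alpha_0>1$. Let $\mathcal C$ be the class of configurations with distinct means in which both tails of every system are regularly varying with tail index at least $\alpha_0$.

**Proposition 9** *Let $\gamma>0$. Suppose that one sequence of policies, sampling each system at least once, has $PFS=O(n^{-\gamma})$ on every configuration in $\mathcal C$. Then, on every configuration in $\mathcal C$,*
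$$\frac{PFS}{\max_i\bar F_i(n)\,\log n}\to\infty.$$

The hypothesis is mild: equal allocation satisfies it for every $\gamma<\alpha_0-1$.

*Proof.* Fix a configuration, a system $i$ and $C>0$. Choose $p\in(0,1)$ with $-C\log(1-p)<\gamma$. Mix the law of system $i$ with a point mass of weight $p$, placed so that the means stay distinct and system 1 is no longer best. The new configuration, with law $P'$, belongs to $\mathcal C$.

Let $J$ be the event that system 1 is selected and $N_i\le C\log n$. Under $P'$, each replication of system $i$ comes from the original law with probability $1-p$. Hence

$$O(n^{-\gamma})=P'(J)\ge(1-p)^{C\log n}P(J),$$

so $P(J)\to0$. Under $P$, system 1 is selected with probability tending to one. Thus $N_i/\log n\to\infty$ in probability, and (13) gives the claim. ■

**Example 10** *BLZ consider two systems with scores distributed as $T_3$ and $1+2T_3$, where $T_3$ is Student's $t$ with three degrees of freedom. Here $\alpha=3$, $\Delta_1=\Delta_2=1$, $c_1=2\sqrt3/\pi$ and $c_2=8c_1$. For a common warm-up $m$ with $m/\log n\to\infty$, Theorems 4 and 8 give*
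$$PFS\sim c_1\,\frac{n+7m}{(n-m)^3}$$
*for the policy of this section. Table 1 compares this with the static optimum. The row with $m=n/10$ uses the same pilot fraction as the experiment of BLZ.*

| Policy | $\lim n^2\,PFS$ | Gain over best static |
|---|---|---|
| Best static allocation | $27c_1\approx29.8$ | 1 |
| Theorem 8, $m=n/10$ | $1.7c_1/0.729\approx2.57$ | 11.6 |
| Theorem 8, $\log n\ll m\ll n$ | $c_1\approx1.10$ | 27 |

Table 1: Limiting constants in Example 10. They are computed from the asymptotic formulas and are not simulation estimates.
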